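\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Rigidity in the Covering Path Problem on a Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a near-optimal covering path must resemble the up-and-down path. Let $k$ be the $l_1$ coverage radius, $\alpha$ the cost per unit length and $\beta$ the cost per stop. If $\alpha k\neq 2\beta$ and the area $A$ of the grid is large compared with its perimeter $P$, we prove that it must, around almost every stop. This fails when $\alpha k=2\beta$. Rigidity has a price when buses have capacity $Q$, because the best stop spacing then changes with the load. For large $Q$, on a grid that has connected boundary, contains the school and satisfies $A\geq PQ^{5/3}$, we prove that the optimal cost exceeds an explicit benchmark by $\Theta(AQ^{-2/3})$.
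\end{abstract}

\section{Introduction}\label{sec:intro}

A school bus must stop within walking distance of every student, and it pays both for driving and for stopping. Zeng, Chopra and Smilowitz \cite{ZCS} model this as a covering path problem (CPP) and find the asymptotic optimal cost on a rectangle. Zeng, Smilowitz and Chopra \cite{ZSC} bound the cost on a general grid by its area and perimeter, and suggest handling bus capacity by cutting one path into pieces. Both papers rely on one arrangement of stops, the up-and-down pattern. We ask whether this pattern is forced, and what it costs to change its spacing along a route.

\begin{definition}[CPP on a grid]
A grid $G$ is a finite union of closed unit squares with integer corners. Its area is $A$ and its perimeter is $P$. A point $p$ covers the closed $l_1$ ball $D_p$ of radius $k$ around $p$. A covering path is a sequence of stops $S_1,\dots,S_T\in G$ that together cover $G$. Its cost is $\alpha L+\beta T$, where $L=\sum_i\|S_{i+1}-S_i\|_1$.
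\end{definition}

Throughout, $\alpha,\beta,k>0$ are fixed. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\Theta(\cdot)$, depend only on these three numbers unless we say otherwise. Distances are $l_1$ distances and $|Y|$ is the area of a set $Y$.

For a spacing $d\in(0,2k]$ put
\[
w(d)=2k-\tfrac d2,\qquad f(d)=d\,w(d),\qquad \Lambda_d=\mathbb Z\,(0,d)+\mathbb Z\,\big(w(d),\tfrac d2\big).
\]
The \emph{up-and-down pattern} visits the lattice $\Lambda_d$ along vertical lines, called \emph{traversals}, which are $w(d)$ apart. The hexagon $\{|x|+|y|\le k,\ |y|\le d/2\}$ has area $f(d)$ and tiles the plane under $\Lambda_d$, so these stops cover the plane. We will need the best spacing when travel is priced at $\alpha t$ for $t\in[0,1]$. Define
\[
d(t)=\frac{4k}{1+\sqrt{1+4k\alpha t/\beta}},\qquad \sigma(t)=\frac{2\beta}{d(t)^2}.
\]
Both functions are smooth on $[0,1]$, with $d(0)=2k$, $d'<0$ and $\sigma'>0$. Comparing coefficients gives
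\begin{equation}\label{eq:square}
\alpha t\ell+\beta=\sigma(t)\Big[f(\ell)+\tfrac12\big(\ell-d(t)\big)^2\Big]\qquad(0\le \ell\le 2k).
\end{equation}
Thus $d^*=d(1)$ and $\sigma^*=\sigma(1)$ are the optimal spacing and cost per unit area of \cite{ZSC}. It is shown there that every covering path costs at least $\sigma^*(A-2k^2)$, and that cost $\sigma^*A+O(P)$ is attainable on orthogonally convex grids.

\begin{definition}[Capacitated CPP]
The school $O$ is the origin. A plan with capacity $Q$ consists of finitely many routes $S_1\to\dots\to S_T\to O$ with stops in $G$, and a partition of $G$ into measurable zones, one per route. Each zone has area at most $Q$ and is covered by the stops of its route. The cost is the sum of $\alpha L+\beta T$ over the routes, where $L$ includes the leg to $O$. The infimum of the cost is $OPT$.
\end{definition}

We compare $OPT$ with the benchmark
\begin{equation}\label{eq:B}
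B=\frac{\alpha}{Q}\int_G\|z\|_1\,dz+\bar\sigma A,\qquad \bar\sigma=\int_0^1\sigma(t)\,dt .
\end{equation}
The first term is the radial bound of Haimovich and Rinnooy Kan \cite{HRK}. If a bus moves toward the school with a fraction $t$ of its seats empty, this term leaves a fraction $t$ of the move unpaid, so the bus would like to use spacing $d(t)$. The benchmark is the cost obtained if every bus could do so regardless of its neighbors. We determine the order of the extra cost caused by having to fit the routes together.

The closest earlier results, besides \cite{ZCS,ZSC}, concern cost rather than structure. Fekete, Mitchell and Schmidt \cite{FMS} give approximation algorithms for the same objective. Fan \cite{Fan} proves a limit law for random demand, whose dense limit is $\sigma^*$, and lists stability and capacity among directions for future work. Capacitated routing without coverage is analyzed through radial and local costs in \cite{Daganzo,HRK,NZ}. Stop spacing that varies along a route appears in the continuum approximations of \cite{KP,WG}. We borrow two general ideas: counting defects by a local excess, as in proofs of crystallization \cite{Theil}, and balancing a bulk cost against the cost of interfaces, as in the study of microstructure \cite{KM}.

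Section \ref{sec:structure} shows that near-optimal paths are locally up-and-down when $\alpha k\ne2\beta$ and $A\gg P$, and that the excluded ratio is a true exception. Sections \ref{sec:lower} and \ref{sec:upper} show, for every cost ratio, that
\begin{equation}\label{eq:main}
OPT=B+\Theta\big(AQ^{-2/3}\big)
\end{equation}
when $Q$ is large, $\partial G$ is connected, $O\in G$ and $A\ge PQ^{5/3}$.

\section{Structure of Near-Optimal Paths for a General Grid}\label{sec:structure}

\begin{definition}[Regular stop]
A stop $p$ is $(d,r,\eta)$-regular if the following hold, possibly after interchanging the coordinate axes.
\begin{enumerate}
\item[(a)] Each point of $p+\Lambda_d$ within distance $r$ of $p$ has exactly one stop within distance $\eta$.
\item[(b)] Each stop $q$ within distance $r$ of $p$ lies within $\eta$ of $p+\Lambda_d$. Its two neighbors on its route lie within $\eta$ of $q+(0,d)$ and $q-(0,d)$, in some order.
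\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:rigid}
(i) Suppose $\alpha k\neq2\beta$. For every $r>0$ there are $C_r,\eta_r>0$ with the following property. If a covering path of a grid costs at most $\sigma^*A+\Delta$, where $\Delta\ge0$, and if $0<\eta\le\eta_r$, then all but $C_r(\Delta+P)/\eta^2$ of its stops are $(d^*,r,\eta)$-regular.

(ii) Suppose $\alpha k=2\beta$. Every square grid has a covering path of cost at most $\sigma^*A+CP$ that turns through a right angle at all but $CP$ of its stops.
\end{theorem}

A covering path has at least $A/(2k^2)$ stops. In case (i), the fraction of irregular stops therefore tends to zero with $(\Delta+P)/A$.

To prove (i) we distribute the excess cost among the stops (\ref{subsec:excess}), and show that a small excess forces neighboring traversals to interlock (\ref{subsec:local}). We allow several routes and varying travel prices, since Section \ref{sec:lower} needs both.

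\subsection{Excess of a Stop}\label{subsec:excess}

Consider $N$ routes with stops in $G$, all ending at a point $O$. Different visits to one location count as different stops. For a stop $p$, let $p^+$ be the next stop, or $O$ if $p$ is last. The \emph{step} of $p$ is $p^+-p$, and $\ell_p$ is its length. A \emph{weighted plan} consists of such routes, a weight $t_p\in[0,1]$ for each stop, and a partition of $G\setminus D_O$ into measurable sets
\[
Z_p\subseteq U_p:=D_p\setminus D_{p^+}.
\]
The \emph{excess} of $p$ is $e_p=\alpha t_p\ell_p+\beta-\sigma(t_p)|Z_p|$.

The following estimate is the trade-off argument of \cite{ZCS} with its remainders kept. Let $\bar\ell_p=\min(\ell_p,2k)$, and let $\mu_p$ be the smaller absolute value of the two coordinates of the step. The set $D_p\cap D_{p^+}$ has area $\frac12(2k-\bar\ell_p)(2k-\bar\ell_p+2\mu_p)$. Hence $|U_p|=f(\bar\ell_p)-(2k-\bar\ell_p)\mu_p$, and \eqref{eq:square} gives
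\begin{equation}\label{eq:excess}
e_p\ \ge\ \sigma(0)\Big[\tfrac12\big(\bar\ell_p-d(t_p)\big)^2+(2k-\bar\ell_p)\mu_p+|U_p\setminus Z_p|\Big].
\end{equation}
Directly from the definition,
\begin{equation}\label{eq:count}
\beta\le e_p+\sigma^*|Z_p|.
\end{equation}

Call $p$ \emph{exceptional} if it is first or last on its route, or if $D_p$ meets $\partial G\cup D_O$. Put $g_p=e_p+1$ for exceptional stops and $g_p=e_p$ for the others, and let $E=\sum_pg_p$. The points within $2k$ of $\partial G\cup D_O$ form a set of area $O(P)$. Summing \eqref{eq:count} over the stops whose balls meet $\partial G\cup D_O$ therefore yields
\begin{equation}\label{eq:E}
E\le C\Big(\sum_pe_p+P+N\Big).
\end{equation}

Call $p$ \emph{light} if $e_p\le\beta/2$. At most $CE$ stops are not light. A light stop has $|Z_p|\ge\beta/(2\sigma^*)$, so a unit square contains $O(1)$ light stops. For $Y\subseteq\mathbb R^2$, let $g(Y)$ be the sum of $g_q$ over the stops $q$ with $q\in Y$ or $q^+\in Y$. If $X$ is an axis-parallel rectangle with sides at least $1$, exchanging the order of summation gives
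\begin{equation}\label{eq:average}
\sum_{p\text{ light}}g(p+X)\le C|X|E .
\end{equation}

\subsection{Local Rigidity}\label{subsec:local}

By \eqref{eq:excess}, an excess $\varepsilon$ allows a step length to differ from its ideal value by about $\sqrt\varepsilon$. The next result shows that nearby step lengths can differ from \emph{each other} by only $O(\varepsilon)$.

\begin{proposition}\label{prop:local}
Given $\kappa,r>0$, there are $R\ge1$ and $\varepsilon_0,C_0>0$ with the following property. Consider a weighted plan in which the weights of consecutive stops differ by at most $\varepsilon_0$. Suppose that $d(t_p)$ differs from both $k$ and $2k$ by at least $\kappa$, and that
\[
\varepsilon(p):=g\big(p+[-R,R]^2\big)\le\varepsilon_0 .
\]
Then $p$ is $(\ell_p,r,C_0\varepsilon(p))$-regular.
\end{proposition}

\begin{proof}
In this proof constants may also depend on $\kappa$ and $r$. Put $\varepsilon=\varepsilon(p)$, and write $a\approx b$ for $a-b=O(\sqrt{\varepsilon_0})$. We make a bounded number of deductions, about points and stops within a bounded distance of $p$. Choose $R$ to exceed that distance by $2k$, and then choose $\varepsilon_0<1$ small. No stop that we examine is exceptional. Every point that we examine lies in $G\setminus D_O$. Otherwise the segment joining it to $p$ would contain a boundary point of $G\setminus D_O$, and a stop covering that point would be exceptional.

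Apply the map $(x,y)\mapsto(y+x,y-x)/(2k)$. Each $D_q$ becomes an axis-parallel unit square, and we represent $q$ by the lower left corner of its square. With $\lambda=\ell_p/(2k)$, the lattice $\Lambda_{\ell_p}$ is now generated by $(\lambda,\lambda)$ and $(1,\lambda-1)$.

By \eqref{eq:excess}, each step into or out of an examined stop has length at least $c$. If its $l_\infty$ length is at most $1-c$, then it is \emph{diagonal}: the absolute values of its coordinates differ by $O(\varepsilon)$. Put $\delta=d(t_p)/(2k)$, which is bounded away from $0$, $\frac12$ and $1$. Call $q$ \emph{matched} if $d(t_q)\approx2k\delta$. By \eqref{eq:excess}, this is equivalent to its step being $\approx(\pm\delta,\pm\delta)$. The route neighbors of a matched stop are matched.

\emph{Step 1: overlaps.} Let $F$ be the union of the sets $U_q\setminus Z_q$ over the stops counted in $\varepsilon$. By \eqref{eq:excess}, $|F|=O(\varepsilon)$. We claim:
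\begin{equation}\label{eq:block}
\text{the stops covering a point $z\notin F$ are consecutive stops of a single route.}
\end{equation}
Indeed, each maximal block of consecutive stops covering $z$ ends at a stop $q$ with $z\in U_q$, and hence $z\in Z_q$. The sets $Z_q$ are disjoint, so there is only one block.

Consequently, if $|D_q\cap D_s|>|F|$, then $q$ and $s$ lie on one route and every stop between them covers $(D_q\cap D_s)\setminus F$. It follows that distinct stops are at least $c$ apart. For if $q$ and $s$ nearly coincided, the neighbor of $q$ in the direction of $s$ would cover nearly all of $D_q$, and the step between them would be too short.

\emph{Step 2: there are no turns.} Let $q$ be matched, and let $q_1,q_2$ be the next two stops. By symmetry assume $q=(0,0)$ and $q_1\approx(\delta,\delta)$. If $q_2\not\approx(2\delta,2\delta)$, then up to symmetry $q_2\approx(0,0)$ or $q_2\approx(2\delta,0)$. The first case is excluded by Step 1, so consider the second.

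If $\delta<\frac12$, then $(D_q\cap D_{q_2})\setminus D_{q_1}$ has area $\approx(1-2\delta)\delta$, contrary to \eqref{eq:block}.

If $\delta>\frac12$, the point $z=(\delta+\frac12,\frac12)$ lies in the gap between $D_q$ and $D_{q_2}$, and is covered by another stop $s$. The square $D_s$ contains a square of side $\frac12$ with a corner at $z$. Inside the band $1-\delta<y<\delta$ it therefore overlaps $D_q$ or $D_{q_2}$ in area at least $(1-\delta)(\delta-\frac12)-O(\sqrt{\varepsilon_0})$. But all route neighbors of $q$ and $q_2$ have second coordinate $\approx\pm\delta$, so they cover only area $O(\sqrt{\varepsilon_0})$ of this band. This again contradicts \eqref{eq:block}.

Thus the route through a matched stop $q$ is straight for any bounded number of steps in both directions. After a symmetry, number this \emph{stretch} of stops so that $q_j\approx q+j(\delta,\delta)$, with $|j|\le 1/\delta+5$ at least. The squares at its two ends miss $D_{q_0}$, $D_{q_1}$ and $D_{q_2}$. By \eqref{eq:block},
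\begin{equation}\label{eq:exclusive}
|D_s\cap D_{q_j}|=O(\varepsilon)\quad\text{for $j=0,1,2$ and every stop $s$ outside the stretch.}
\end{equation}

\emph{Step 3: the adjacent traversal.} Write $q_j=(x_j,y_j)$ and let $j\in\{0,1\}$. Points slightly to the right of and below $(x_j+1,y_{j+1})$ are not covered by the stretch. Since there are finitely many closed squares, some stop $s_j$ outside the stretch covers $(x_j+1,y_{j+1})$. Thus $s_j=(x_j+1-a,\ y_{j+1}-1+b)$ with $a,b\in[0,1]$. Its square overlaps $D_{q_j}$ in area at least $ca$, and $D_{q_{j+1}}$ in area at least $cb$. By \eqref{eq:exclusive},
\begin{equation}\label{eq:notch}
s_j=(x_j+1,\ y_{j+1}-1)+O(\varepsilon).
\end{equation}

In particular $s_1-s_0\approx(\delta,\delta)$. Their squares overlap in area at least $c$, so $s_0$ and $s_1$ lie on one route. Suppose they are not consecutive, and let $s$ be the neighbor of $s_0$ between them. It covers $(D_{s_0}\cap D_{s_1})\setminus F$, so $s-s_0$ lies within $O(\sqrt{\varepsilon_0})$ of $[0,\delta]^2$. This step is diagonal, so $s-s_0\approx(a,a)$ for some $a\in[c,\delta]$. Then $s$ is outside the stretch and $|D_s\cap D_{q_1}|\approx a(\delta-a)$. By \eqref{eq:exclusive}, $a\approx\delta$. Hence $s\approx s_1$, contrary to Step 1.

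So $s_0$ and $s_1$ are consecutive. Both are matched, and the vector
\[
s_1-s_0=(x_1-x_0,\ y_2-y_1)+O(\varepsilon)
\]
is diagonal. The vectors $q_1-q_0$ and $q_2-q_1$ are diagonal too. With $\nu=x_1-x_0$, all three therefore equal $(\nu,\nu)+O(\varepsilon)$, and $s_0-q_0=(1,\nu-1)+O(\varepsilon)$ by \eqref{eq:notch}. Interchanging the coordinates gives the same conclusion on the other side of the stretch.

\emph{Step 4: the whole neighborhood.} Start at $p$ and apply Steps 2 and 3 a bounded number of times, both along and across the stretches. For each point of $p+\Lambda_{\ell_p}$ in a prescribed ball, this produces a stop within $O(\varepsilon)$ of it whose route neighbors are at offsets $\pm(\lambda,\lambda)+O(\varepsilon)$. The stop is unique by Step 1. The squares of the lattice cover the plane. If the ball is large enough, the square of any stop within the original distance $r$ of $p$ therefore overlaps the square of a stop already found in area at least $c$. By \eqref{eq:exclusive} it belongs to the stretch of that stop, so it too has been found.
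\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

For (i), treat the last stop as $O$ and give every other stop weight $1$. Assign each point of $G\setminus D_O$ to the last stop that covers it. This is a weighted plan with $\sum_pe_p\le\Delta+2k^2\sigma^*$, so $E\le C(\Delta+P)$ by \eqref{eq:E}. We have $d^*<2k$, and $d^*=k$ only if $\alpha k=2\beta$. Proposition \ref{prop:local} therefore applies, and we use it with radius $r+1$.

Let $c_r$ be small. If $\varepsilon(p)\le c_r\eta^2$, then $p$ is $(\ell_p,r+1,C_0c_r\eta^2)$-regular, and $\ell_p=d^*+O(\sqrt{c_r}\,\eta)$ by \eqref{eq:excess}. For small $\eta$, it follows that $p$ is $(d^*,r,\eta)$-regular. By \eqref{eq:average} and the bound on the number of stops that are not light, at most $C_r(\Delta+P)/\eta^2$ stops have $\varepsilon(p)>c_r\eta^2$.

For (ii), we have $d^*=k$. Consider the staircase through the origin whose steps alternate between $(k,0)$ and $(0,k)$. Its stops cover the strip $-k\le x-y\le2k$. Its translates by multiples of $(3k,0)$ cover the plane with one stop per area $\frac32k^2=f(k)$. By \eqref{eq:square} they cost $\sigma^*$ per unit area.

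Keep the stops inside the square. They form $O(P)$ staircases, and corresponding ends of adjacent staircases are $O(1)$ apart. Join them alternately at their upper and lower ends. Any uncovered point is within $k$ of the boundary, so a final circuit with $O(P)$ stops and length $O(P)$ completes the path. \qed

\section{Cost Lower Bound with Bus Capacity}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are $c,C,Q_0>0$ such that, for every grid and every $Q\ge Q_0$,
\[
OPT\ \ge\ B+cAQ^{-2/3}-CP .
\]
\end{theorem}

The strategy is as follows. If the excess were smaller, a typical route would lie among about $Q^{1/3}$ parallel, evenly spaced traversals, most of which stay straight for about $Q^{2/3}$ steps. Over that distance the buses fill enough to reduce the ideal distance between traversals by about $Q^{-1/3}$. The outer traversals would have to move inward by a constant amount, which straight traversals cannot do.

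\subsection{Cost Decomposition}

Given a plan, assign each point of a zone to a stop of its route that covers it. Let $a_p$ be the area assigned to $p$, and let $t_p$ be the fraction of the capacity still free when the bus leaves $p$. Put $b_p=\ell_p-\|p\|_1+\|p^+\|_1\ge0$. Summation by parts along each route gives
\[
\sum_p(1-t_p)\big(\|p\|_1-\|p^+\|_1\big)=\frac1Q\sum_pa_p\|p\|_1 .
\]
Every point is within $k$ of its stop. Hence any set of routes whose zones have union $Y$ costs
\begin{equation}\label{eq:identity}
\frac\alpha Q\int_Y\|z\|_1\,dz+\sum_p(\alpha t_p\ell_p+\beta)+\alpha\sum_p(1-t_p)b_p+O(|Y|/Q).
\end{equation}

For the rest of this section, assign each point to the \emph{last} stop of its route that covers it. Let $Z_p$ be the set assigned to $p$, with $D_O$ removed. This is a weighted plan, and consecutive weights differ by at most $2k^2/Q$.

Fix $t_0\in(0,\frac14]$ with $d(3t_0)>k$. Call a route \emph{long} if its zone has area greater than $(1-t_0)Q$, and \emph{short} otherwise. Let $A_s$ be the total area of the zones of short routes.

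\begin{proposition}\label{prop:decomp}
Every plan costs at least $B+c(E+A_s)-C(A/Q+P)$.
\end{proposition}

\begin{proof}
Consider a route whose zone has area $a$. Since $\sigma$ is Lipschitz and $a_p\le2k^2$,
\[
\sum_p\sigma(t_p)a_p\ \ge\ Q\int_{1-a/Q}^1\sigma(t)\,dt-Ca/Q .
\]
Since $\sigma$ is strictly increasing, the first term on the right is at least $\bar\sigma a$, and at least $(\bar\sigma+c)a$ if the route is short. Over all routes, $\sum_p(a_p-|Z_p|)\le2k^2$. By \eqref{eq:identity} and the definition of $e_p$, the cost is at least
\[
B+\sum_pe_p+cA_s-C(A/Q+1).
\]
There are at most $CA/Q$ long routes, and by \eqref{eq:count} at most $C(\sum_pe_p+A_s)$ short ones. Now apply \eqref{eq:E}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

By Proposition \ref{prop:decomp}, it suffices to show that $A_s\le A/2$ implies $E\ge cAQ^{-2/3}$. Choose $\kappa>0$ so that $d([t_0,3t_0])\subseteq[k+2\kappa,2k-2\kappa]$, and take $R$ from Proposition \ref{prop:local} with $r=6k$. Put
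\[
H=R+10k,\qquad n=\lceil Q^{1/3}\rceil,\qquad m=Kn^2,
\]
where $K$ is a fixed integer satisfying $K\beta\min|d'|/(2\sigma^*)\ge3k$. Suppose that $E\le\gamma A/n^2$. We obtain a contradiction when $\gamma$ is a small constant and $Q$ is large. Implied constants do not depend on $\gamma$.

\emph{Step 1: choice of two stops.} There are at least $A/(2Q)$ long routes, and each has at least $cQ$ stops with weight in $[2t_0,3t_0]$. For each of these $cA$ or more stops $p$, let $p'$ be the stop $m$ steps later. Since $m/Q\to0$, it exists and has weight in $[t_0,3t_0]$. The map $p\mapsto p'$ is injective, and only $O(\gamma A)$ stops are not light.

By \eqref{eq:average} and Markov's inequality, we can choose $p$ so that the following bounds hold. They apply to axis-parallel rectangles centered at $p$ or at $p'$, in both orientations.
\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
\text{half-sides}&(H,H)&(Hn,H)&(Hm,H)&(2Hm,2Hn)\\ \hline
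g(\text{rectangle})&O(\gamma/n^2)&O(\gamma/n)&O(\gamma)&O(\gamma n)
\end{array}
\end{equation}
By the first bound and \eqref{eq:excess},
\begin{equation}\label{eq:ideal}
\ell_p=d(t_p)+O(\sqrt\gamma/n),\qquad \ell_{p'}=d(t_{p'})+O(\sqrt\gamma/n).
\end{equation}
Proposition \ref{prop:local} applies at $p$, and we may assume that the traversals there are vertical. Write $x(q)$ for the horizontal coordinate of a stop $q$.

\emph{Step 2: following a traversal.} Let $q$ have a nearly vertical step, with $d(t_q)$ within $\kappa/2$ of $d([t_0,3t_0])$. Suppose that the strip $V_q=q+[-H,H]\times[-Hm,Hm]$ has $g(V_q)=O(\gamma)$. We claim that for $2m$ steps in each direction the route through $q$ does not turn, has steps of length $\ell_q+O(\gamma)$, and stays within $O(\gamma)$ of the vertical line through $q$.

To see this, apply Proposition \ref{prop:local} at one stop after another. The weights change by only $O(m/Q)$, so the condition involving $\kappa$ persists. The stops reached so far advance vertically by at least $k$ per step. Their boxes of half-side $R$ lie in $V_q$ and have bounded overlap, so the sum of $\varepsilon(\cdot)$ over them is $O(\gamma)$. Up to a constant, this sum bounds both the total horizontal drift and the total change of step length. The induction therefore continues.

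By the third bound in \eqref{eq:table}, the claim applies to $p$. Hence the step of $p'$ is nearly vertical and $x(p')=x(p)+O(\gamma)$. The $m$ stops after $p$ are light, and $Q\le n^3$, so
\[
\frac{K\beta}{2\sigma^*n}\le t_p-t_{p'}\le\frac Cn .
\]
Put $u=w(\ell_p)$ and $u'=w(\ell_{p'})$. By \eqref{eq:ideal} and the choice of $K$,
\begin{equation}\label{eq:shrink}
k/n\le u-u'\le C/n .
\end{equation}

\emph{Step 3: crossing the traversals.} Put $p_0=p$. Given $p_j$, Proposition \ref{prop:local} supplies a stop
\[
p_{j+1}=p_j+\big(w(\ell_{p_j}),\ \pm\ell_{p_j}/2\big)+O(\varepsilon(p_j))
\]
with a nearly vertical step of length $\ell_{p_j}+O(\varepsilon(p_j))$. Choose the sign so that its height stays within $2k$ of the height of $p$. For $j\le n$, the second bound in \eqref{eq:table} and bounded overlap give $\sum_{i\le j}\varepsilon(p_i)=O(\gamma/n)$. Thus $\ell_{p_j}=\ell_p+O(\gamma/n)$. By \eqref{eq:excess}, $d(t_{p_j})=d(t_p)+O(\sqrt\gamma)$, so the proposition applies at each stage. Construct $p'_0,\dots,p'_n$ from $p'$ in the same way. For $0\le j\le n$ we obtain
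\begin{equation}\label{eq:rows}
x(p_j)=x(p)+ju+O(\gamma),\qquad x(p'_j)=x(p)+ju'+O(\gamma).
\end{equation}

\emph{Step 4: the contradiction.} By \eqref{eq:shrink}, at least $cn$ indices $j\le n$ satisfy
\[
k/3\le j(u-u')\le 2k/3 .
\]
The strips $V_{p_j}$ have bounded overlap and lie in the largest vertical rectangle of \eqref{eq:table}. One of these indices therefore has $g(V_{p_j})=O(\gamma)$. By Step 2, the route through $p_j$ has a stop $q$ whose height is within $2k$ of that of $p'$, with $x(q)=x(p_j)+O(\gamma)$. By \eqref{eq:rows},
\[
k/4\le x(q)-x(p'_j)\le3k/4 .
\]
In particular, $q$ is within $6k$ of $p'_j$. But $p'_j$ is regular, so $x(q)-x(p'_j)$ is within $O(\gamma)$ of an integer multiple of $w(\ell_{p'_j})\ge k$. This is impossible for small $\gamma$. \qed

\section{Cost Upper Bound with Bus Capacity}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There are $C,Q_0>0$ such that, if $Q\ge Q_0$ and $G$ is a grid with connected boundary that contains the school, then
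\[
OPT\ \le\ B+C\big(AQ^{-2/3}+PQ\big).
\]
\end{theorem}

When $A\ge PQ^{5/3}$ and $Q$ is large, Theorems \ref{thm:lower} and \ref{thm:upper} give \eqref{eq:main}.

The construction changes the spacing at turns. If parallel traversals turn from horizontal to vertical along a slanted line, the slope of that line sets their new distance apart. We let groups of about $Q^{2/3}$ buses turn together about $Q^{1/3}$ times. In \ref{subsec:routes} we arrange such groups so that their zones tile the plane and every bus is exactly full. In \ref{subsec:stops} we place the stops and bound the cost.

\subsection{Route Generation}\label{subsec:routes}

We describe a periodic pattern in which buses move left and down. Put $M=\lceil Q^{2/3}\rceil$ and $W=6kM$. Starting from $\tau_1=1$, define
\[
w_j=w(d(\tau_j)),\qquad \tau_{j+1}=\tau_j-Ww_j/Q .
\]
Let $J$ be the first index with $Q\tau_{J+1}\le3kW$. The widths $w_j$ decrease and lie in $[k,2k)$. Hence $kW<Q\tau_{J+1}\le3kW$ and $J=O(Q/M)$.

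For $1\le j\le J$, row $j$ is an infinite horizontal row of rectangular \emph{bricks} of width $W$ and height $Mw_j$. The brick $[0,W]\times[0,Mw_j]$ is swept out by the curves
\[
\Gamma_s:\quad (W-sw_j,\,Mw_j)\to(W-sw_j,\,sw_j)\to\big((M-s)w_{j+1},\,sw_j\big)\to\big((M-s)w_{j+1},\,0\big)
\]
for $0\le s\le M$; see Figure \ref{fig:brick}. Their corners lie on two segments, which divide the brick into two triangles and a trapezoid. For $i=1,\dots,M$, bus $i$ follows the center line $\Gamma_{i-1/2}$ and is given the region between $\Gamma_{i-1}$ and $\Gamma_i$.

Place row $j+1$ directly below row $j$, with the right side of a brick at $x=Mw_{j+1}$. The curves then continue from each row into the next. The $M$ buses that start in one brick of row $1$ form a \emph{convoy}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1]
\draw[thick] (0,0) rectangle (9,2.4);
\foreach \s in {0,1,2,3,4}
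  \draw (9-0.6*\s,2.4)--(9-0.6*\s,0.6*\s)--(1.6-0.4*\s,0.6*\s)--(1.6-0.4*\s,0);
\foreach \s in {0.5,1.5,2.5,3.5}
  \draw[dashed,->] (9-0.6*\s,2.7)--(9-0.6*\s,0.6*\s)--(1.6-0.4*\s,0.6*\s)--(1.6-0.4*\s,-0.35);
\draw[dotted,thick] (9,0)--(6.6,2.4);
\draw[dotted,thick] (1.6,0)--(0,2.4);
\node at (7.8,3.0) {$Mw_j$};
\node at (0.8,-0.65) {$Mw_{j+1}$};
\end{tikzpicture}
\caption{A convoy crossing one brick. The strips narrow at the second turn.}
\label{fig:brick}
\end{figure}

With $s=i-\frac12$, the area given to bus $i$ in row $j$ is
\[
(M-s)w_j^2+w_j\big(W-sw_j-(M-s)w_{j+1}\big)+sw_jw_{j+1}
=Ww_j+(M-2s)w_j(w_j-w_{j+1}).
\]
The differences $w_j-w_{j+1}$ are nonnegative and sum to at most $k$. After row $j$, the free capacity of every bus is therefore within $2k^2M$ of $Q\tau_{j+1}$, and its average over the convoy is exactly $Q\tau_{j+1}$. In particular, the free capacities $\rho_i$ after row $J$ lie in $[4k^2M,20k^2M]$.

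A final row fills the buses. Its bricks have width $W$ and height $h=\sum_i\rho_i/W\in(kM,3kM]$, and are placed by the same rule. Divide such a brick into $\lfloor h/k\rfloor$ horizontal strips of equal width. This width is at least $k$ and equals $k+O(1/M)$. List the strips from top to bottom, each read from right to left, and cut the list into consecutive portions of areas $\rho_1,\dots,\rho_M$. Each portion consists of at most five pieces of strips.

Bus $i$ serves the $a$-th piece of portion $i$ in the $a$-th brick to the left of the one it enters. It follows the center line of each piece. Its at most five \emph{transfers} to these pieces go left and down and have length $O(M)$. By periodicity, every piece of every brick is served by exactly one bus.

Each bus now has a region of area exactly $Q$. The $J+1$ rows tile a horizontal band, and we stack copies of this band to tile the plane. Each convoy stays within a set of diameter $O(JM)=O(Q)$.

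\subsection{Stop Selection}\label{subsec:stops}

Each triangle, trapezoid and final brick is divided into parallel strips of a common width $w(d)$, for some $d\in[d^*,2k]$. Call the boundaries of these polygons, together with the cuts in the final row, \emph{seams}. In each polygon, place a vertical or horizontal copy of $\Lambda_d$ on the center lines of the strips.

The hexagons of two adjacent center lines meet along a zigzag. This zigzag crosses the straight border between the strips, cutting off congruent triangles of depth $d/4\le w(d)/2$ alternately on its two sides. Group these triangles into consecutive pairs. For every pair farther than $5k$ from the seams, exchange the two triangles between the two buses. The resulting regions are the zones, and they still have area exactly $Q$.

Make every lattice point farther than $12k$ from the seams a \emph{main stop}. Its whole hexagon lies in the zone of the bus passing through it, and we assign the hexagon to it. The rest of each zone lies within $13k$ of the seams. To cover it, take a mesh of squares of side $k/2$, and in each square that meets this remainder put an \emph{extra stop} at a point of the remainder. The bus reaches each extra stop by a detour of length $O(1)$ from its center line.

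A piece of a strip needs $O(1)$ extra stops, unless it lies in one of the $O(1)$ strips running alongside the boundary of its polygon. Each such strip needs $O(M)$. A convoy therefore has $O(M)$ extra stops per row, and $O(Q)$ in all.

\begin{proposition}\label{prop:convoy}
Suppose that the zones and center lines of a convoy lie in the first quadrant, and let $Y$ be the union of its zones. Its routes, continued to the school, cost at most
\[
\frac\alpha Q\int_Y\|z\|_1\,dz+\bar\sigma|Y|+CQ .
\]
\end{proposition}

\begin{proof}
We estimate the sums in \eqref{eq:identity}. Call a main stop \emph{ordinary} if it is followed by the next main stop of its strip, at distance $d$. An ordinary stop has $b_p=0$ and $a_p=f(d)$. In row $j\le J$ we have $t_p=\tau_j+O(M/Q)$ and $d\in\{d(\tau_j),d(\tau_{j+1})\}$. In the final row we have $t_p=O(M/Q)$ and $d=2k-O(1/M)$. In both cases $d=d(t_p)+O(M/Q)$, so \eqref{eq:square} gives
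\[
\alpha t_p\ell_p+\beta=\sigma(t_p)a_p+O(M^2/Q^2).
\]
Since $\sigma$ is increasing, $\sum_p\sigma(t_p)a_p\le\bar\sigma Q$ on each route. The convoy has $O(MQ)$ ordinary stops, so they contribute at most $\bar\sigma MQ+O(M^3/Q)$.

There are $O(Q)$ other stops. Each has $b_p=O(1)$, because a bus follows a curve going left and down, apart from bounded detours. Each also has $\ell_p=O(1)$, except at a transfer or the last leg. A transfer has $t_p\ell_p=O(M^2/Q)$, and the convoy makes $O(M)$ transfers. A last leg has $t_p=0$. These stops contribute $O(Q+M^3/Q)$. Finally, $|Y|=MQ$ and $M^3/Q=O(Q)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

In each quadrant use the reflection of the pattern that moves toward the school. Keep the convoys whose zones and center lines lie both in $G$ and in that quadrant. There are at most $A/(MQ)$ of them, so their error terms in Proposition \ref{prop:convoy} sum to $O(A/M)=O(AQ^{-2/3})$.

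It remains to serve the rest $G'$ of the grid at cost $\frac\alpha Q\int_{G'}\|z\|_1\,dz+O(PQ)$. We use tour partitioning \cite{HRK}. The diameter of $G$ is at most $P$. Let $\Sigma$ be the union of $\partial G$ and the parts of the axes within distance $P$ of the school. This set is connected and has length $O(P)$. Since convoys have diameter $O(Q)$, the set $G'$ lies within distance $\min(CQ,P)$ of $\Sigma$. That neighborhood is connected and meets $O(PQ)$ squares of a mesh of side $k/2$.

Put one stop in $G'$ in each mesh square that meets $G'$, and assign it that part of $G'$. A depth-first walk through all the mesh squares of the neighborhood orders these stops along a path of length $O(PQ)$. Cut the path into consecutive groups of area exactly $Q$, except possibly the last, repeating a stop when its area must be split. Each group, followed by a leg to the school, is a route.

Suppose that a full group has zone $Y$ and path length $L'$. Its last leg has length at most $\|z\|_1+k+L'$ for every $z\in Y$, and hence at most $\frac1Q\int_Y\|z\|_1\,dz+k+L'$. The last leg of the final group has length at most $P$. Summing over the groups gives the required cost. \qed

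\section{Conclusion and Discussion}

On grids whose area dominates their perimeter, the up-and-down pattern is locally forced on near-optimal paths, unless $\alpha k=2\beta$. Adjacent traversals must then share their spacing much more precisely than the cost of a single step requires. With bus capacity the ideal spacing changes as the bus fills, and this interlocking costs $\Theta(AQ^{-2/3})$ under the assumptions of \eqref{eq:main}. The order is attained by convoys that keep their spacing along straight runs and change it at turns.

Our results are asymptotic. We have not estimated the constants, and the construction is not proposed for districts with only a few buses. Three questions remain open. We do not know all the optimal local patterns when $\alpha k=2\beta$. We do not know whether $(OPT-B)/(AQ^{-2/3})$ converges when $Q$ and $A/(PQ^{5/3})$ tend to infinity. Finally, when $PQ^{5/3}$ is much larger than $A$, the perimeter term in Theorem \ref{thm:upper} dominates and our two bounds no longer match.

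\end{document}
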